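# A Sharp Rank Threshold for Gain Variation in Finite-Horizon Inverse LQR with Unknown Dynamics and Proportional Terminal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In inverse LQR with unknown dynamics, a plant and a quadratic cost must be recovered from the same optimal trajectories. For the finite-horizon continuous-time problem with terminal weight $H=\alpha Q$, Yu, Ni and Jiang proved identifiability when a cost operator is injective and the Gramian of the gain variation has full rank. We determine exactly how far the rank can be lowered. With $n$ states, $m\ge2$ inputs and known $\alpha>0$, an identifiable plant–cost tuple whose Gramian has rank $k$ exists if and only if
$$k\ge 2m-n\qquad\text{and}\qquad k(n-m)\ge\tfrac12(m-k)(m-k+1).$$
Below this threshold every tuple has a continuum of equivalent ones, and we find the least possible dimension of the resulting set of costs. With one input and $Q\succ0$, identifiability is equivalent to controllability, even if the gain is constant. The threshold also governs conditioning. Along explicit families approaching a tuple below it, every estimator needs a number of noisy samples of order at least $1/c_{AB}$, where $c_{AB}$ is the least eigenvalue of the Gramian. Near our identifiable tuples of rank $1\le k<m$, a least-squares method remains uniformly stable as $c_{AB}$ reaches zero.

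## 1 Introduction

Inverse optimal control, which goes back to Kalman [2], infers an objective from behavior that is optimal for it. If the plant is also unknown, closed-loop data create a difficulty. They reveal the gain $K(t)$ and the matrix $A_c(t)=A-BK(t)$, but not $A$ and $B$ separately.

Yu, Ni and Jiang [1] resolve this difficulty through the time dependence of the finite-horizon gain. They introduce a gain-variation Gramian $\mathcal G_K$ with least eigenvalue $c_{AB}$, and an injectivity index $c_{QRH}$ for the cost. In the class $H=\alpha Q$, $\operatorname{tr}R=m$, positivity of both indices implies global identifiability. They show that $c_{QRH}>0$ is necessary when $Q\succ0$, but they do not decide whether $c_{AB}>0$ is necessary. Their algorithm inverts $\mathcal G_K$, and they regard a small $c_{AB}$ as intrinsic ill-conditioning.

The identity $A_c=A-BK$ alone determines $(A,B)$ exactly when $c_{AB}>0$ [1, Theorem 3.3]. A competing plant, however, must also make $K$ optimal. This paper measures how much gain variation that requirement can replace. We assume throughout that $\alpha>0$ is known, and we obtain three results.

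First, we prove a lower bound for every admissible tuple. Put $k=\operatorname{rank}\mathcal G_K$, $r=m-k$ and $p=n-m$. Let $\nu(j)=j(j+1)/2$ for $j\ge0$ and $\nu(j)=0$ for $j<0$. The normalized costs compatible with the data always contain a ball of dimension
$$\delta(n,m,k):=\begin{cases}\nu(m)-1,&k=0,\\ \max\{\nu(r)-kp,\ \nu(r-p)\},&1\le k\le m.\end{cases}\tag{1}$$

Second, we attain this bound for all $n,m,k$ and every horizon. When $\delta=0$, the tuples we construct are globally identifiable. The least rank compatible with identifiability is therefore
$$k_*(n,m):=\min\{k:\delta(n,m,k)=0\}.$$
Full rank is necessary precisely when $n=m\ge2$, and rank one can suffice once $n\ge m(m+1)/2$. For six inputs the threshold is as follows.

| $n$ | 6 | 7 | 8 | 9–10 | 11–20 | $\ge21$ |
|---|---|---|---|---|---|---|
| $k_*(n,6)$ | 6 | 5 | 4 | 3 | 2 | 1 |

The condition $k\ge k_*$ says that identifiable tuples of rank $k$ exist. It does not say that every tuple of that rank is identifiable. For $Q\succ0$ we give a computable sufficient test, and complete criteria when $m=1$ or $m=n$.

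Third, we show that a small $c_{AB}$ can be either harmful or harmless. Along explicit families approaching rank $k<k_*$, the sample size under Gaussian noise must grow at least like $1/c_{AB}$. Near our identifiable tuples with $1\le k<m$, recovering the cost before the plant gives an error bound that does not involve $c_{AB}$.

The closest earlier work is related to ours as follows.

- Geadah et al. [3] use optimality equations and the terminal condition to separate plant and cost parameters in discrete time. Cheng et al. [4] give identifiability conditions for discrete-time tracking with unknown dynamics. Our question concerns the rank hypothesis of [1].
- For known dynamics, Li et al. [5] and Cao et al. [6] describe the costs that produce a given gain, and Jean and Maslovskaya [7] relate nonuniqueness to a product structure. We adapt the controllability argument of [5, 6] and use the classical symmetry of $RKB$ [8]. The ambiguity studied here moves the plant, and it occurs even when the cost is unique for the true plant.
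- Our deformations add the derivative of a storage function to the cost, an idea from Willems' theory of lossless systems [9]. The potential shaping in [1, Proposition 3.5] is also of this type, but it fixes $(A,B,R)$ and generally violates $H=\alpha Q$. Ours changes $(A,B,R)$ and preserves $H=\alpha Q$.

Section 2 fixes the setting. Section 3 proves the lower bound, and Section 4 shows that it is attained. Section 5 treats perturbations and noise, Section 6 gives two explicit examples, and Section 7 concludes.

*Notation.* $\mathbb S^j$ is the space of real symmetric $j\times j$ matrices, so $\dim\mathbb S^j=\nu(j)$. We write $a\asymp b$ if $a/b$ lies between two positive constants. Blocks with a zero dimension are understood to be absent.

## 2 Preliminaries and problem formulation

### 2.1 Finite-horizon LQR and equivalent tuples

Fix $T>0$, $\alpha>0$ and $1\le m\le n$, and set $\beta=1/\alpha$. The forward problem is to minimize
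$$x(T)^\top Hx(T)+\int_0^T(x^\top Qx+u^\top Ru)\,dt,\qquad \dot x=Ax+Bu,\qquad H=\alpha Q.$$
As in [1], a tuple $\Theta=(A,B,Q,R)$ is *admissible* if $(A,B)$ is stabilizable, $\operatorname{rank}B=m$, $Q\succeq0$, $R\succ0$ and $\operatorname{tr}R=m$. The optimal input is $u=-Kx$, where $K=R^{-1}B^\top P$ and
$$-\dot P=A^\top P+PA-PBR^{-1}B^\top P+Q,\qquad P(T)=H.\tag{2}$$

State–input trajectories whose initial states span $\mathbb R^n$ carry exactly the information in $K(\cdot)$ and $A_c(\cdot)=A-BK(\cdot)$ [1, §3.1]. We therefore call two tuples *equivalent* if they have the same $(K,A_c)$. A tuple is *identifiable* if no other admissible tuple is equivalent to it. Let $\mathcal C(\Theta)$ be the set of costs $(\tilde Q,\tilde R)$ of admissible tuples equivalent to $\Theta$.

For symmetric $(Q',R')$, let $P_{Q',R'}$ solve
$$-\dot P'=A_c^\top P'+P'A_c+Q'+K^\top R'K,\qquad P'(T)=\alpha Q'.\tag{3}$$
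We use the following standard test; compare [1, §3.2].

**Lemma 2.1.** *A tuple $\tilde\Theta$ with $\tilde Q\succeq0$ and $\tilde R\succ0$ is equivalent to $\Theta$ if and only if*
$$\tilde A-\tilde BK\equiv A_c,\qquad P_{\tilde Q,\tilde R}\,\tilde B\equiv K^\top\tilde R.$$

*Proof.* For an equivalent tuple, (3) is its Riccati equation in closed-loop form, so both identities hold. Conversely, substituting the identities into (3) gives the Riccati equation of $\tilde\Theta$. The second identity then says that its gain is $K$. ∎

### 2.2 Conditioning indices and adapted coordinates

Let $\Delta K$ and $\Delta A_c$ be the deviations of $K$ and $A_c$ from their time averages. Let $\mathcal V=\{(Q',R')\in\mathbb S^n\times\mathbb S^m:\operatorname{tr}R'=0\}$. The indices of [1] are defined by
$$\mathcal G_K=\int_0^T\Delta K\Delta K^\top dt,\qquad c_{AB}=\lambda_{\min}(\mathcal G_K),$$
$$\mathscr M_\alpha(Q',R')=B^\top P_{Q',R'}-R'K,\qquad c_{QRH}=\min_{\theta\in\mathcal V,\ \|\theta\|_F=1}\|\mathscr M_\alpha\theta\|_{L^2}.$$
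We call $k=\operatorname{rank}\mathcal G_K$ the *variation rank* of $\Theta$, and keep the notation $r=m-k$, $p=n-m$.

**Problem 2.2.** Find the least dimension of $\mathcal C(\Theta)$ among admissible tuples of variation rank $k$, and decide whether one of them is identifiable.

An invertible change of input coordinates preserves equivalence, proportionality of costs and the variation rank. We may therefore use *adapted coordinates*, in which
$$R=I,\qquad B=[B_a\ \ B_b],\qquad K(t)=\begin{bmatrix}K_a\\K_b(t)\end{bmatrix}.$$
Here $K_a$ is constant with $r$ rows, and no nontrivial combination of the $k$ rows of $K_b$ is constant. The trace normalization can be restored afterwards by rescaling the cost. Define the constant matrix
$$F:=A-B_aK_a+\tfrac\beta2I,\qquad\text{so that}\qquad A_c(t)=F-\tfrac\beta2I-B_bK_b(t).\tag{4}$$

**Definition 2.3.** For $F\in\mathbb R^{d\times d}$, $G\in\mathbb R^{d\times k}$ and $C\in\mathbb R^{r\times d}$, let $\mathcal S(F,G,C)$ be the linear space of triples $(S,Y,Z)\in\mathbb S^d\times\mathbb S^r\times\mathbb R^{r\times k}$ such that
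$$F^\top S+SF+C^\top YC=0,\qquad SG=C^\top Z.\tag{5}$$

Along $\dot\xi=F\xi+Gv$, $y=C\xi$, these equations say that $\frac d{dt}\xi^\top S\xi=2y^\top Zv-y^\top Yy$. Thus $\mathcal S$ is a space of quadratic conservation laws.

## 3 Ambiguity forced by low variation rank

Fix an admissible $\Theta$ in adapted coordinates. The weight $Q$ may be singular. We show that the system $(F,B_b,K_a)$ has few observable states, which forces conservation laws, and that each such law deforms $\Theta$ without changing the data. Set
$$W=\{w:P(t)w=Hw\text{ for all }t\},\qquad\mathcal O=HW,\qquad r'=\operatorname{rank}K_a.$$

**Lemma 3.1.** *We have $\operatorname{im}B_a\subset W$, $\operatorname{im}K_a^\top\subset\mathcal O$, $F^\top\mathcal O\subset\mathcal O$ and $\dim\mathcal O\le p+r'$.*

*Proof.* Since $PBv=K^\top v$, we have $W\cap\operatorname{im}B=\operatorname{im}B_a$ and $K_a^\top=HB_a$. The $k$-dimensional space $\operatorname{im}B_b$ meets $W$ trivially, so $\dim W\le n-k=p+r$. The kernel of $H$ on $\operatorname{im}B_a$ has dimension $r-r'$. Hence $\dim\mathcal O\le p+r'$.

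Take $w\in W$ and put $w'=(A-BB^\top H)w$. Applying (2) to $w$ gives
$$0=A^\top Hw+P(t)w'+\beta Hw.$$
Thus $P(t)w'$ is constant, so $w'\in W$ and $A^\top Hw\in\mathcal O$. Also $(B_aK_a)^\top Hw\in\operatorname{im}K_a^\top\subset\mathcal O$. Therefore $F^\top Hw\in\mathcal O$. ∎

Let $\mathcal S_0=\{(S,Y,Z)\in\mathcal S(F,B_b,K_a):\operatorname{im}S\subset\mathcal O\}$.

**Lemma 3.2 (Deformation).** *For every sufficiently small $(S,Y,Z)\in\mathcal S_0$, there is a tuple $\tilde\Theta$ equivalent to $\Theta$ with*
$$\tilde Q=Q+\beta S,\qquad\tilde R=\begin{bmatrix}I+Y&Z\\Z^\top&I\end{bmatrix}.$$
*It is admissible after rescaling the cost, and it tends to $\Theta$ as $(S,Y,Z)\to0$.*

*Proof.* Equations (4) and (5) give
$$A_c^\top S+SA_c+\beta S=-K_a^\top YK_a-K_a^\top ZK_b-K_b^\top Z^\top K_a=-K^\top(\tilde R-I)K.$$
Hence $P_{\tilde Q,\tilde R}=P+S$.

Fix a complement $W'$ of $W\cap\ker H$ in $W$. The map $H:W'\to\mathcal O$ is bijective, and so is $H+S:W'\to\mathcal O$ for small $S$. Let $E'$ have columns in $W'$ and solve
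$$(H+S)E'=K_a^\top(Y-ZZ^\top)-SB_a.$$
Then $E=B_a+E'$ has columns in $W$, so $(P(t)+S)E=K_a^\top(I+Y-ZZ^\top)$ for all $t$. Define
$$\tilde B_a=E+B_bZ^\top,\qquad\tilde B=[\tilde B_a\ \ B_b],\qquad\tilde A=A+(\tilde B_a-B_a)K_a.$$
Then $\tilde A-\tilde BK=A_c$. Moreover,
$$(P+S)B_b=K_a^\top Z+K_b^\top,\qquad(P+S)\tilde B_a=K_a^\top(I+Y)+K_b^\top Z^\top.$$
These are the two block columns of $(P+S)\tilde B=K^\top\tilde R$.

Since $\operatorname{im}S\subset\operatorname{im}H$, we have $\tilde Q\succeq0$ for small $S$. The construction tends to $\Theta$, and stabilizability, full column rank and $\tilde R\succ0$ are open conditions. Lemma 2.1 completes the proof. ∎

**Lemma 3.3.** $\dim\mathcal S_0\ge\max\{\nu(r)-kp,\ \nu(r-p)\}$.

*Proof.* Let $d=\dim\mathcal O\le p+r$. The unknowns $(S,Y,Z)$ range over a space of dimension $\nu(d)+\nu(r)+rk$. By Lemma 3.1, all terms in (5) have image in $\mathcal O$. The two equations therefore impose at most $\nu(d)$ and $dk$ conditions, respectively. Hence
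$$\dim\mathcal S_0\ge\nu(r)-(d-r)k\ge\nu(r)-kp.$$

For the second bound, consider
$$\mathcal E=\{c\in\operatorname{im}K_a^\top:F^\top c\in\operatorname{im}K_a^\top\}.$$
This is the kernel of a linear map $\operatorname{im}K_a^\top\to\mathcal O/\operatorname{im}K_a^\top$, so $\dim\mathcal E\ge r'-p$. If a symmetric $S$ has image in $\mathcal E$, then $F^\top S+SF$ and $SB_b$ have image in $\operatorname{im}K_a^\top$. Thus (5) holds for some $(Y,Z)$.

The projection $(S,Y,Z)\mapsto S$ therefore has rank at least $\nu(r'-p)$ on $\mathcal S_0$. Its kernel contains all $(0,Y,0)$ with $K_a^\top YK_a=0$. Consequently,
$$\dim\mathcal S_0\ge\nu(r'-p)+\nu(r)-\nu(r')\ge\sum_{i=1}^r\max\{i-p,0\}=\nu(r-p).\qquad∎$$

**Proposition 3.4.** *The set $\mathcal C(\Theta)$ contains a ball centered at $(Q,R)$ in an affine space of dimension $\delta(n,m,k)$. If $\delta(n,m,k)>0$, every neighborhood of $\Theta$ contains other admissible tuples equivalent to it.*

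*Proof.* The cost increments in Lemma 3.2 span a space $\mathcal L$ isomorphic to $\mathcal S_0$. For $k\ge1$, the pair $(Q,R)$ is not in $\mathcal L$, because the lower right block of $R$ is nonzero. For $k=0$, Lemma 3.3 gives $\dim\mathcal L\ge\nu(m)$. In both cases $\mathcal L+\mathbb R(Q,R)$ has dimension at least $\delta+1$.

Every point of this space near $(Q,R)$ is a positive multiple of a cost from Lemma 3.2. The trace normalization removes one dimension. ∎

## 4 Identifiability at the threshold

### 4.1 A joint conditioning index

The matrix $C_{AK}=\int_0^T\Delta A_c\Delta K^\top dt$ depends only on the data and equals $-B\mathcal G_K$. Multiplying the stationarity residual by $\mathcal G_K$ therefore eliminates the unknown $B$.

**Definition 4.1.** Let
$$\mathscr J(Q',R'):=C_{AK}^\top P_{Q',R'}+\mathcal G_KR'K=-\mathcal G_K\,\mathscr M_\alpha(Q',R'),\tag{6}$$
$$\mathcal N:=\ker\mathscr J,\qquad c_J:=\min_{\theta\in\mathcal V,\ \|\theta\|_F=1}\|\mathscr J\theta\|_{L^2}.$$

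We have $c_J\ge c_{AB}\,c_{QRH}$. Since $(Q,R)\in\mathcal N$, the condition $c_J>0$ is equivalent to $\dim\mathcal N=1$.

**Proposition 4.2.** *We have $\mathcal C(\Theta)\subset\mathcal N$. If $Q\succ0$ and $c_J>0$, then $\Theta$ is identifiable.*

*Proof.* An equivalent tuple has the same operator $\mathscr J$, and by (6) its cost lies in the kernel. If $c_J>0$, the normalization forces this cost to be $(Q,R)$. The plant is then determined by
$$B=(\alpha Q)^{-1}K(T)^\top R,\qquad A=A_c(T)+BK(T).\qquad∎\tag{7}$$

In adapted coordinates, $(Q',R')\in\mathcal N$ means
$$P_{Q',R'}B_b\equiv K_a^\top R'_{ab}+K_b^\top R'_{bb}.\tag{8}$$
The next lemma is a partial converse of Lemma 3.2.

**Lemma 4.3.** *Suppose that $(F,B_b)$ is controllable. Let $(Q',R')\in\mathcal N$ with $R'=\left[\begin{smallmatrix}Y&Z\\Z^\top&0\end{smallmatrix}\right]$, and put $S=\alpha Q'$. Then $P_{Q',R'}\equiv S$ and $(S,Y,Z)\in\mathcal S(F,B_b,K_a)$. Moreover, $S$ vanishes on every $F$-invariant subspace of $\ker K_a$.*

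*Proof.* Write $P'=P_{Q',R'}$. By (8), $P'B_b=K_a^\top Z$. Substituting this and (4) into (3) cancels all terms containing $K_b$:
$$-\dot P'=F^\top P'+P'F+\beta(S-P')+K_a^\top YK_a.$$
Differentiating and solving gives $\dot P'(T-\tau)=e^{-\beta\tau}e^{F^\top\tau}\dot P'(T)e^{F\tau}$. Since $\dot P'B_b=0$, controllability implies $\dot P'(T)=0$. Thus $P'\equiv S$, and (5) follows.

If $U\subset\ker K_a$ is $F$-invariant, then (5) shows that $SU$ is an $F^\top$-invariant subspace of $\ker B_b^\top$. Controllability gives $SU=0$. ∎

### 4.2 Conservation laws of a generic system

Lemma 3.3 found two sources of conservation laws. We now show that the larger of the two bounds is never exceeded by a generic system.

**Lemma 4.4.** *Let $k\ge1$, $p,r\ge0$, $d=p+r$ and $C=[I_r\ \ 0]$. For Lebesgue-almost every $(F,G)\in\mathbb R^{d\times d}\times\mathbb R^{d\times k}$,*
$$\dim\mathcal S(F,G,C)\le\max\{\nu(r)-kp,\ \nu(r-p)\}.$$

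*Proof.* Let $U=\ker C$, which has dimension $p$. Since $C$ is surjective, $S$ determines $(Y,Z)$ in (5). A symmetric $S$ occurs in a solution exactly when
$$(F^\top S+SF)U=0,\qquad G^\top SU=0.\tag{9}$$
For fixed $S$, these conditions are linear in $(F,G)$. We count the solutions $(S,F,G)$ over the semialgebraic strata
$$\Sigma_{j,e}=\{S\in\mathbb S^d:\dim(U\cap\ker S)=j,\ \dim C(\ker S)=r-e\},$$
where $0\le j\le p$ and $0\le e\le r$. On $\Sigma_{j,e}$ the kernel of $S$ has dimension $q=j+r-e$.

*Dimension of a stratum.* The kernel is specified by its intersection with $U$, its image under $C$, and a linear map from that image to $U/(U\cap\ker S)$. These choices have dimension
$$j(p-j)+e(r-e)+(r-e)(p-j)=q(d-q)-je.$$
A nondegenerate form on the quotient by the kernel contributes $\nu(d-q)$. Hence
$$\dim\Sigma_{j,e}=\nu(d)-\nu(q)-je.$$

*Conditions on $G$.* Since $\dim SU=p-j$, the second equation in (9) has codimension $k(p-j)$.

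*Conditions on $F$.* Write $S=\operatorname{diag}(S_0,0)$ in a suitable basis, with $S_0$ invertible. This shows that $F\mapsto F^\top S+SF$ maps onto the symmetric forms vanishing on $\ker S\times\ker S$. That space has dimension $\nu(d)-\nu(q)$. Its members that annihilate $U$ are the forms $C^\top YC$ with $Y$ vanishing on $C(\ker S)\times C(\ker S)$. They form a subspace of dimension $\nu(r)-\nu(r-e)$. The first equation in (9) therefore has codimension
$$\nu(d)-\nu(q)-\nu(r)+\nu(r-e).$$

*Generic fibers.* Combining the three counts, the solutions $(S,F,G)$ with $S\in\Sigma_{j,e}$ form a semialgebraic set of dimension $d^2+dk+f(j,e)$, where
$$f(j,e)=\nu(r)-\nu(r-e)-je-k(p-j).$$
A semialgebraic projection is a product over each piece of a finite semialgebraic partition of its target, by Hardt's theorem [10, §9.3]. Hence, for almost every $(F,G)$, the solutions in $\Sigma_{j,e}$ form a set that is empty or has dimension at most $f(j,e)$. There are finitely many strata, so $\dim\mathcal S\le\max_{j,e}f(j,e)$.

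The function $f$ is affine in $j$, so it suffices to check $j=0$ and $j=p$:
$$f(0,e)\le\nu(r)-kp,\qquad f(p,e)=\sum_{i=0}^{e-1}(r-p-i)\le\nu(r-p).\qquad∎$$

### 4.3 Construction of extremal tuples

We next embed a prescribed system in an LQR problem. Let $1\le k\le m$ and $d=n-k=p+r$. Take a controllable pair $(F_1,G)\in\mathbb R^{d\times d}\times\mathbb R^{d\times k}$, a matrix $C\in\mathbb R^{r\times d}$ of rank $r$, and $H_1\succ0$ such that
$$F_1^\top H_1+H_1F_1-H_1GG^\top H_1+C^\top C=0,\qquad F_1-GG^\top H_1\text{ is Hurwitz}.\tag{10}$$

Such an $H_1$ exists whenever $-F_1$ is Hurwitz. Indeed, a controllable pair with no imaginary eigenvalues admits a stabilizing solution $H_1\succeq0$ [11, Ch. 13]. By (10), $\ker H_1$ lies in $\ker C$ and is $F_1$-invariant. On this subspace $F_1$ agrees with a Hurwitz matrix, so $\ker H_1=0$.

Let $D=\operatorname{diag}(1,\dots,k)$, and let $\Omega$ be the skew-symmetric $k\times k$ matrix with ones above the diagonal. Put $A_2=\frac12(D+(1-\beta)I)+\Omega$, and define
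$$A=\begin{bmatrix}F_1-\frac\beta2I+H_1^{-1}C^\top C&0\\G^\top H_1&A_2\end{bmatrix},\quad B=\begin{bmatrix}H_1^{-1}C^\top&G\\0&I_k\end{bmatrix},\quad Q=\beta\begin{bmatrix}H_1&0\\0&I_k\end{bmatrix},\quad R=I_m.\tag{11}$$

**Proposition 4.5.** *The tuple (11) is admissible and controllable, and has variation rank $k$. It satisfies $c_{QRH}>0$ and*
$$\dim\mathcal N\le1+\dim\mathcal S(F_1,G,C).$$

*Proof. The gain.* Substitution in (2), using (10), gives
$$P=\begin{bmatrix}H_1&0\\0&\Pi\end{bmatrix},\qquad K=\begin{bmatrix}C&0\\G^\top H_1&\Pi\end{bmatrix},$$
where $-\dot\Pi=A_2^\top\Pi+\Pi A_2-\Pi^2+\beta I$ and $\Pi(T)=I$. At the terminal time,
$$\dot\Pi(T)=-D,\qquad\ddot\Pi(T)=D^2-(1+\beta)D+D\Omega-\Omega D.\tag{12}$$
Since $D$ is invertible, the variation rank is $k$ and the coordinates are adapted.

*Controllability.* The matrix $F$ in (4) satisfies
$$F-B_b[G^\top H_1\ \ 0]=\operatorname{diag}\big(F_1-GG^\top H_1,\ A_2+\tfrac\beta2I\big).$$
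The first block is Hurwitz and the second has positive definite symmetric part, so their spectra are disjoint. They are controllable through $G$ and $I_k$, respectively. By the eigenvector test, $(F,B_b)$ is controllable, and hence so is $(A,B)$. Also $\operatorname{rank}B=r+k=m$.

*The space $\mathcal N$.* Let $(Q',R')\in\mathcal N$. Differentiating (8) gives
$$B_b^\top\dot P_{Q',R'}B_b=\dot\Pi R'_{bb}.$$
The left side is symmetric, so $R'_{bb}$ commutes with $\dot\Pi(t)$ for every $t$. It therefore commutes with both matrices in (12). Commuting with $D$ makes it diagonal. All off-diagonal entries of $\ddot\Pi(T)$ are nonzero, so $R'_{bb}=\gamma I$ for a scalar $\gamma$.

Subtract $\gamma(Q,R)$ and apply Lemma 4.3. The subspace $0\times\mathbb R^k$ is $F$-invariant and lies in $\ker K_a$. Hence $S=\operatorname{diag}(S_1,0)$, and (5) reduces to $(S_1,Y,Z)\in\mathcal S(F_1,G,C)$. This proves the dimension bound.

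*The index $c_{QRH}$.* Suppose in addition that $\mathscr M_\alpha(Q',R')=0$. After the same subtraction,
$$SB_a=K_a^\top Y+K_b(t)^\top Z^\top.$$
The left side is constant, so $Z=0$, and then $SB_b=0$. Moreover, $K_a^\top YK_a=K_a^\top B_a^\top S$, so (5) becomes $SF=-(F+B_aK_a)^\top S$. It follows that $SF^iB_b=0$ for all $i$. Thus $S=0$, and then $Y=0$ because $K_a$ has full row rank. Hence $\ker\mathscr M_\alpha=\mathbb R(Q,R)$. ∎

Constant gains require a separate argument, because then $\mathscr J=0$.

**Proposition 4.6.** *Let $\Theta$ be admissible and controllable, with $Q\succ0$ and constant gain. Then $M=A_c+\frac\beta2I$ is Hurwitz, and every equivalent admissible tuple satisfies*
$$\alpha\tilde Q=H(\tilde R):=\int_0^\infty e^{M^\top\tau}K^\top\tilde RKe^{M\tau}\,d\tau\succ0.$$
*In particular, an equivalent tuple is determined by $\tilde R$. Such tuples $\Theta$ exist for all $m\le n$.*

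*Proof.* For an equivalent tuple with terminal weight $\tilde H=\alpha\tilde Q$, put
$$\tilde D=M^\top\tilde H+\tilde HM+K^\top\tilde RK.$$
By (3), its Riccati solution satisfies $\dot{\tilde P}(T-\tau)=-e^{A_c^\top\tau}\tilde De^{A_c\tau}$. Since $\dot{\tilde P}\tilde B=0$, analyticity gives
$$\tilde De^{M\tau}\tilde B=0\qquad(\tau\in\mathbb R).\tag{13}$$

We use the following observation twice. Suppose that $H',R'\succ0$ satisfy $M^\top H'+H'M+K^\top R'K=0$ and $H'B'=K^\top R'$. Then $H'(M+B'K)=-M^\top H'$, so $(M+B'K,B')$ is similar to $(-M^\top,K^\top R')$. Hence $(M,B')$ is controllable exactly when $(K,M)$ is observable.

For $\Theta$ itself, controllability and (13) give $M^\top H+HM+K^\top RK=0$. By the observation, $(K,M)$ is observable, and Lyapunov's theorem shows that $M$ is Hurwitz.

For an arbitrary equivalent tuple we now have $H(\tilde R)\succ0$ and
$$\tilde H=H(\tilde R)-\int_0^\infty e^{M^\top\tau}\tilde De^{M\tau}\,d\tau.$$
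By (13), $H(\tilde R)\tilde B=\tilde H\tilde B=K^\top\tilde R$. The observation shows that $(M,\tilde B)$ is controllable. Then (13) gives $\tilde D=0$, so $\tilde H=H(\tilde R)$. Formula (7), applied to $\tilde\Theta$, determines its plant.

For existence, take $Q=\beta I$, $R=I$, $B=[I_m\ \ 0]^\top$ and $A=\Omega_0+\frac12BB^\top-\frac\beta2I$. Here $\Omega_0$ is skew-symmetric and tridiagonal, with ones on the subdiagonal. This pair is controllable, and $P\equiv I$ solves (2). ∎

### 4.4 The threshold theorem

**Theorem 4.7 (Sharp rank threshold).** *Let $T,\alpha>0$, $1\le m\le n$ and $0\le k\le m$, and let $\delta=\delta(n,m,k)$ be given by (1).*

*(a) For every admissible $\Theta$ of variation rank $k$, the set $\mathcal C(\Theta)$ contains a ball of dimension $\delta$.*

*(b) For some controllable admissible $\Theta$ of variation rank $k$ with $Q\succ0$, the set $\mathcal C(\Theta)$ lies in an affine space of dimension $\delta$. If $k\ge1$, this tuple has $c_{QRH}>0$. If also $\delta=0$, it has $c_J>0$.*

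*(c) An identifiable tuple of variation rank $k$ exists if and only if $\delta=0$, equivalently $k\ge k_*(n,m)$. For $m\ge2$ this means*
$$k\ge2m-n\qquad\text{and}\qquad k(n-m)\ge\tfrac12(m-k)(m-k+1).$$

*Proof.* Part (a) is Proposition 3.4. For $k=0$, part (b) follows from Proposition 4.6, since $H(\tilde R)$ is linear in $\tilde R$.

Let $k\ge1$ and $C=[I_r\ \ 0]$. The controllable pairs $(F_1,G)$ with $-F_1$ Hurwitz form a nonempty open set. By Lemma 4.4, one of them has $\dim\mathcal S(F_1,G,C)\le\delta$. For the tuple (11), Proposition 4.5 gives $\dim\mathcal N\le1+\delta$. Proposition 4.2 and the normalization then prove (b).

If $\delta>0$, part (a) excludes identifiability. If $\delta=0$, the tuple in (b) is identifiable by Proposition 4.2 or 4.6. Finally, both terms in the maximum in (1) are nonincreasing in $k$, and $\delta(n,m,m)=0$. Also $\delta(n,m,0)=0$ exactly when $m=1$. This gives the stated forms of the condition. ∎

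**Corollary 4.8.** *Let $\alpha>0$, and consider admissible tuples with $Q\succ0$.*

*(a) If $m=1$, a tuple is identifiable if and only if $(A,B)$ is controllable.*

*(b) If $n=m\ge2$, a tuple is identifiable if and only if $c_{AB}>0$ and $c_{QRH}>0$.*

*(c) Unless $n=m\ge2$, there are identifiable tuples with $c_{AB}=0$.*

*Proof.* (a) Suppose that $(A,B)$ is controllable. For $k=0$, apply Proposition 4.6. For $k=1$, the block $K_a$ is absent, so $\ker K_a=\mathbb R^n$. Lemma 4.3 then gives $\mathcal N\cap\mathcal V=0$, and Proposition 4.2 applies.

If $(A,B)$ is not controllable, take $y\ne0$ orthogonal to the controllable subspace. The function $y^\top x(t)$ does not depend on the input. Replacing $Q$ by $Q+yy^\top$ therefore gives an equivalent tuple.

(b) Here $k_*=m$, so $c_{AB}>0$ is necessary. Necessity of $c_{QRH}>0$ and sufficiency of the two conditions are the joint identifiability theorem of [1, §3.2].

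(c) In the remaining dimensions, $\delta(n,m,m-1)=0$. ∎

*Remark 4.9.* The case $\alpha=0$, which [1] also allows, is elementary. There $K(T)=0$, so $K_a=0$ and $PB_a\equiv0$. If $k<m$, doubling $B_a$ gives a different equivalent tuple. Thus $c_{AB}>0$ is always necessary when $\alpha=0$.

## 5 Perturbation analysis on the two sides of the threshold

### 5.1 Stable reconstruction without inverting the Gramian

Let $\hat K$ and $\hat A_c$ be continuous estimates of $K$ and $A_c$. We reverse the order of the last two stages of the algorithm in [1].

1. Form $\hat{\mathscr J}$ from the estimates, using (3) and the first expression in (6).
2. Minimize $\|\hat{\mathscr J}(Q',R')\|_{L^2}$ over symmetric pairs with $\operatorname{tr}R'=m$. Call the result $(\hat Q,\hat R)$.
3. Compute $(\hat A,\hat B)$ from (7), with all quantities replaced by their estimates.

**Theorem 5.1.** *Let $\mathcal K$ be a compact set of admissible tuples on which $Q\succ0$ and $c_J>0$. There are $\varepsilon_0,\kappa>0$ with the following property. If $\Theta\in\mathcal K$ and both estimates have uniform error at most $\varepsilon\le\varepsilon_0$, then the procedure is well defined and $\|\hat\Theta-\Theta\|\le\kappa\varepsilon$.*

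*Proof.* By Gronwall's inequality for (3), the operator $\mathscr J$ is Lipschitz in $(K,A_c)$ on uniformly bounded sets. Hence $c_J$ is continuous and has a positive minimum on $\mathcal K$. For small $\varepsilon_0$ we also have $\|\hat{\mathscr J}-\mathscr J\|\le\kappa_1\varepsilon\le c_J/2$, with $\kappa_1$ uniform on $\mathcal K$.

Thus $\hat{\mathscr J}$ is injective on $\mathcal V$, and step 2 has a unique minimizer $\hat\theta$. With $\theta=(Q,R)$, the usual least-squares argument, as in [1, §5.2], gives
$$\tfrac12c_J\|\hat\theta-\theta\|\le\|\hat{\mathscr J}(\hat\theta-\theta)\|\le2\|\hat{\mathscr J}\theta\|\le2\kappa_1\varepsilon\|\theta\|.$$
Finally, (7) is uniformly Lipschitz near the true values, because $\lambda_{\min}(Q)$ is bounded below on $\mathcal K$. ∎

By Theorem 4.7(b), this applies on a full neighborhood of a tuple of any variation rank $k$ with $\max\{k_*,1\}\le k<m$. At the center of that neighborhood, $c_{AB}=0$. The estimates of $K$ and $A_c$ in [1, §§4–5] can serve as inputs, since their error bounds do not involve $c_{AB}$.

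### 5.2 A sample-size lower bound

For an admissible $\Theta_0=(A,B,Q,R)$, write $\Theta_s=(A+sI,B,Q,R)$. This tuple is admissible for small $s$.

**Lemma 5.2.** *If $Q\succ0$ and $c_{AB}(\Theta_0)=0$, then $c_{AB}(\Theta_s)\asymp s^2$ as $s\to0$.*

*Proof.* The gain $K_s(t)$ is smooth in $(s,t)$. Put $K'=\partial_sK_s|_{s=0}$. Decompose $v=v_a+v_b$, with $v_a\in\ker\mathcal G_{K_0}$ and $v_b\in\operatorname{im}\mathcal G_{K_0}$. Then, uniformly in $t$,
$$v^\top\Delta K_s=s\,v_a^\top\Delta K'+v_b^\top\Delta K_0+O\big(s^2\|v_a\|+|s|\,\|v_b\|\big).\tag{14}$$

We claim that $(v_a,v_b)\mapsto v_a^\top\Delta K'+v_b^\top\Delta K_0$ is injective. Equation (2) gives $\dot K'(T)=-2R^{-1}B^\top H$. A pair in the kernel therefore satisfies
$$v_b^\top\dot K_0(T)=2w^\top H,\qquad w:=BR^{-1}v_a.$$
Now $\dot P_0w=\dot K_0^\top v_a=0$, so $\dot K_0w=0$. Multiplying the display by $w$ gives $w^\top Hw=0$. Hence $v_a=0$, and then $v_b=0$.

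It follows from (14) that $\|v^\top\Delta K_s\|_{L^2}\asymp|s|\,\|v_a\|+\|v_b\|$. Squaring and minimizing over unit vectors proves the lemma. ∎

Suppose that $N$ trajectories start from prescribed states of norm at most one. Each is observed at $L+1$ prescribed times, with independent $\mathcal N(0,\sigma^2)$ errors in every state and input coordinate.

**Theorem 5.3.** *Let $\Theta_0$ be admissible, with $Q\succ0$ and variation rank $k<k_*(n,m)$. There are an admissible tuple $\tilde\Theta_0$ and constants $\rho,c,s_0>0$ such that, whenever $0<|s|\le s_0$ and*
$$N(L+1)\le\frac{c\,\sigma^2}{c_{AB}(\Theta_s)},$$
*every estimator $\hat\Theta$ satisfies*
$$\max_{\Theta\in\{\Theta_s,\tilde\Theta_s\}}\Pr\nolimits_\Theta\big(\|\hat\Theta-\Theta\|\ge\rho\big)\ge\tfrac14.$$
*If $c_{QRH}(\Theta_0)>0$, one can arrange that $c_{QRH}$ is bounded away from zero on both families. Both $\Theta_s$ and $\tilde\Theta_s$ are then identifiable for $0<|s|\le s_0$.*

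*Proof.* Proposition 3.4 supplies an equivalent $\tilde\Theta_0\ne\Theta_0$ arbitrarily close to $\Theta_0$. Choose it with $\tilde Q\succ0$, and with $c_{QRH}>0$ if this holds at $\Theta_0$. The last assertions follow from continuity, Lemma 5.2 and Proposition 4.2.

Set $\rho=\frac12\|\Theta_0-\tilde\Theta_0\|$. At $s=0$ the two tuples have the same trajectories. By smooth dependence on $s$, their state–input means differ by at most $\kappa|s|$ at each observation. The Kullback–Leibler divergence between the data laws is therefore at most
$$\frac{\kappa^2s^2N(L+1)}{2\sigma^2}.$$
By Lemma 5.2, this is at most $1/2$ if $c$ is small enough. Pinsker's inequality bounds the total variation distance by $1/2$. The two success events are disjoint, so the two error probabilities sum to at least $1/2$. This is Le Cam's two-point argument [12, Ch. 2]. ∎

Lemma 5.2 applies equally to the identifiable tuples with $1\le k<m$. Thus two families can have the same decay $c_{AB}\asymp s^2$, with $c_{QRH}$ bounded below in both, and behave in opposite ways. Reconstruction is uniformly stable along one and needs unboundedly many samples along the other.

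## 6 Examples

Take $\alpha=1/2$ and any $T>0$. Let
$$\pi(t)=\sqrt2\tanh\!\big(\sqrt2\,(T-t)+\operatorname{artanh}(1/\sqrt2)\big),$$
so that $-\dot\pi=2-\pi^2$ and $\pi(T)=1$. Both examples have two inputs and variation rank one.

### 6.1 Two states: a curve of equivalent tuples

For $|z|<1$, set
$$A=\begin{bmatrix}0&0\\1+z&0\end{bmatrix},\quad B=\begin{bmatrix}1&1\\z&1\end{bmatrix},\quad Q=\begin{bmatrix}2+2z&0\\0&2\end{bmatrix},\quad R=\begin{bmatrix}1&z\\z&1\end{bmatrix}.$$
Then $P=\operatorname{diag}(1+z,\pi)$, and
$$K=\begin{bmatrix}1&0\\1&\pi\end{bmatrix},\qquad A_c=\begin{bmatrix}-2&-\pi\\0&-\pi\end{bmatrix}$$
do not depend on $z$. The member $z=0$ is (11) with $F_1=0$ and $G=C=H_1=1$, so it has $c_{QRH}>0$. Its cost would be unique if the plant were known. The curve realizes $\delta(2,2,1)=1$.

### 6.2 Three states: identifiability with a singular Gramian

Set
$$A=\begin{bmatrix}1&1&0\\-2&-1&0\\2&2&0\end{bmatrix},\quad B=\begin{bmatrix}1&0\\-1&1\\0&1\end{bmatrix},\quad Q=\begin{bmatrix}8&4&0\\4&4&0\\0&0&2\end{bmatrix},\quad R=I_2.$$
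The gain is $K=\left[\begin{smallmatrix}2&0&0\\2&2&\pi\end{smallmatrix}\right]$, so $c_{AB}=0$. This is (11) for the double integrator
$$F_1=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad G=\begin{bmatrix}0\\1\end{bmatrix},\quad C=[2\ \ 0],\quad H_1=\begin{bmatrix}4&2\\2&2\end{bmatrix}.$$
The first equation in (5) gives $Y=S_{11}=S_{12}=0$, and the second gives $Z=S_{22}=0$. Propositions 4.5 and 4.2 show that $c_J>0$ and that the tuple is globally identifiable. Theorem 5.1 gives stable recovery near it, although $\mathcal G_K$ cannot be inverted.

## 7 Conclusion

For finite-horizon inverse LQR with $H=\alpha Q$ and known $\alpha>0$, the full-rank hypothesis of [1] cannot be lowered below $k_*(n,m)$, and identifiable tuples exist at every rank from $k_*(n,m)$ upward. The obstruction is a space of quadratic conservation laws of the system that leads from the inputs with varying gain to those with constant gain. The same threshold separates families on which a small $c_{AB}$ forces a large sample size from examples on which it does no harm.

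Two questions remain open. For $1<m<n$, we have not characterized every identifiable tuple with a singular Gramian. It would also be useful to extend Theorem 5.3 from the families $\Theta_s$ to a bound for arbitrary tuples in terms of the $k_*$-th largest eigenvalue of $\mathcal G_K$.

## References

[1] M. Yu, Y.-H. Ni and L. Jiang, "Structure and conditioning in finite-horizon continuous-time inverse LQR with unknown dynamics," arXiv:2608.11932, 2026.

[2] R. E. Kalman, "When is a linear control system optimal?" *Journal of Basic Engineering*, vol. 86, pp. 51–60, 1964.

[3] V. Geadah, J. Arbelaiz, H. Ritz, N. D. Daw, J. D. Cohen and J. W. Pillow, "Inferring system and optimal control parameters of closed-loop systems from partial observations," in *IEEE Conference on Decision and Control*, 2024, pp. 8006–8013.

[4] R. Cheng, C. Yu and Y. Li, "Data-driven inverse optimal control for linear quadratic tracking with unknown target states," *Automatica*, vol. 185, 112822, 2026.

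[5] Y. Li, Y. Yao and X. Hu, "Continuous-time inverse quadratic optimal control problem," *Automatica*, vol. 117, 108977, 2020.

[6] Y. Cao, Y. Li, Z. Zou and X. Hu, "Inverse continuous-time linear quadratic regulator: From control cost matrix to entire cost reconstruction," arXiv:2510.04083, 2025.

[7] F. Jean and S. Maslovskaya, "Inverse optimal control problem: The linear-quadratic case," in *IEEE Conference on Decision and Control*, 2018.

[8] A. Jameson and E. Kreindler, "Inverse problem of linear optimal control," *SIAM Journal on Control*, vol. 11, pp. 1–19, 1973.

[9] J. C. Willems, "Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates," *Archive for Rational Mechanics and Analysis*, vol. 45, pp. 352–393, 1972.

[10] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[11] K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

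[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
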